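# On the number of networks needed by an over-parametrized Transformer classifier learned by gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex combinations of $K_n$ randomly initialized and pruned Transformer encoders, trained by projected gradient descent as proposed by Kohler and Krzyżak, are studied in hierarchical composition models. Let $r$ be the largest ratio of order to smoothness in the model, and let $p_0$ be its least smoothness. Until the estimation error takes over, the excess logistic risk is shown to decay like $(\log K_n)^{-2/\gamma}$, where $\gamma=\max\{r-2,\,r/p_0\}$, if the a posteriori probability stays away from 0 and 1. Without this condition it decays like $(\log K_n)^{-1/r}$. Both exponents are optimal, even if the Transformers are replaced by arbitrary bounded random features.

## 1 Introduction

### 1.1 Scope of this article

Kohler and Krzyżak (2024), henceforth KK, give a joint analysis of approximation, generalization and optimization for a Transformer classifier. Their estimate mixes more than $e^{\sqrt n}$ random networks. In their proof, gradient descent only has to find the networks that were already good at initialization. They call this *representation guessing*.

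A mixture can be good although none of its components is, so far fewer networks might suffice. We ask how many guesses are really needed. The answer is that exponentially many are unavoidable, however smooth the model is, but that mixing can lower the exponent. We determine this exponent exactly.

### 1.2 Pattern recognition

Put $D=dl$ and $\Omega=[-A,A]^D$ with $A\ge1$. Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. in $\Omega\times\{-1,1\}$, where $X$ consists of $l$ tokens in $\mathbb R^d$. Set $m(x)=\mathbf P\{Y=1\mid X=x\}$ and $\varphi(z)=\log(1+e^{-z})$. The excess logistic risk of $f$ is

$$\mathcal E(f)=\mathbf E\varphi(Yf(X))-\inf_g\mathbf E\varphi(Yg(X))=\mathbf E\,\mathrm{KL}\big(m(X),\operatorname{logit}^{-1}f(X)\big).$$

Here $\operatorname{logit}u=\log\frac u{1-u}$, and KL is the Kullback–Leibler divergence of Bernoulli laws. By Pinsker's inequality, the classifier that predicts 1 if and only if $f\ge0$ has excess misclassification probability at most $\sqrt{2\mathcal E(f)}$.

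**Definition 1.** Let $p=q+s$ with $q\in\mathbb N_0$ and $0<s\le1$. We call $g:\mathbb R^K\to\mathbb R$ *$p$-smooth* if its partial derivatives of order at most $q$ are bounded and those of order $q$ are Hölder continuous with exponent $s$.

**Definition 2** (cf. Kohler and Langer (2021)). Let $\mathcal P\subset[1,\infty)\times\mathbb N$ be finite. The class $\mathcal H(0,\mathcal P)$ consists of the coordinate functions on $\Omega$. The class $\mathcal H(\kappa+1,\mathcal P)$ consists of all $g(f_1,\dots,f_K)$, where $(p,K)\in\mathcal P$, $g$ is $p$-smooth and $f_1,\dots,f_K\in\mathcal H(\kappa,\mathcal P)$.

These are the hierarchical composition models of KK, and $\kappa$ is their level. Throughout we write

$$r=\max_{(p,K)\in\mathcal P}\frac Kp,\qquad p_0=\min_{(p,K)\in\mathcal P}p,\qquad\gamma=\max\Big\{r-2,\ \frac r{p_0}\Big\}.$$

### 1.3 Main results

We show that the estimate $f_n$ of KK with $K_n$ networks satisfies

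$$\mathbf E\,\mathcal E(f_n)\le(\log n)^c\left((\log K_n)^{-\alpha}+\sqrt{\frac{\log K_n}n}\right).\tag{1}$$

Here $\alpha=2/\gamma$ if $m$ is bounded away from 0 and 1, and $\alpha=1/r$ in general.

If $\mathcal P$ allows functions of at least two variables, neither value of $\alpha$ can be increased for all levels and dimensions. This remains so if the pruned Transformers are trained by any other method. It also remains so if they are replaced by arbitrary bounded random features.

### 1.4 Discussion of related results

Dimension-free rates in hierarchical models are known for least squares estimates based on deep networks (Schmidt-Hieber (2020), Kohler and Langer (2021)) and on Transformers (Gurevych, Kohler and Şahin (2022)). For gradient descent, KK state the misclassification rate $n^{-\min\{1/(4+2r),\,1/6\}}$, up to logarithms. Kohler and Krzyżak (2025) obtain nearly optimal regression rates for networks with logistic activation. We know of no earlier matching bounds on the number of networks.

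Known lower bounds for random features, such as those of Yehudai and Shamir (2019) and Hsu et al. (2021), become exponential as the dimension grows. Ours are exponential in a power of the inverse accuracy, in a fixed dimension. The bound on the features is essential here. Without it, finite convex widths equal Kolmogorov widths (Baxter and Bartlett (2025)), and these decay polynomially.

Our lower bounds use the fact that random signs are nearly orthogonal to all members of a small dictionary, as in Kůrková and Sanguineti (2018). Parts b) and c) of Theorem 2 are of this familiar type; see also E and Wojtowytsch (2021). Closest to part a) are Elbrächter and Petersen (2026). They use directional moments of rank-one tensors to limit approximation from Riesz dictionaries under polynomial depth search. We use the same moment method, after amplifying such tensors by an oscillating outer function.

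The main new ingredient is Theorem 3, which shows that no composition is harder than these examples. Its proof uses Bernstein's classical argument for absolutely convergent Fourier series and the sawtooth construction of Telgarsky (2016). We then pass to the estimate by Maurey's sampling argument (Pisier (1981)) and the analysis of gradient descent in KK.

### 1.5 Notation

The letter $c$ denotes positive constants that may change from line to line. They do not depend on $n$ or on the size and scale parameters $S,\lambda,i$ below. We write $\|\cdot\|_Q$ for the supremum norm on $Q$, $\sigma(z)=\max\{z,0\}$, and $T_\beta$ for truncation to $[-\beta,\beta]$.

The set $\operatorname{aco}(\mathcal G)$ consists of the finite sums $\sum w_kg_k$ with $g_k\in\mathcal G$ and $\sum|w_k|\le1$. The least size of a $\xi$-net of $\mathcal G$ in $L_1(P)$ with centers in $\mathcal G$ is $\mathcal N(\xi,\mathcal G,P)$.

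### 1.6 Outline

Section 2 recalls the estimate and Section 3 states the results. Section 4 proves a general approximation theorem, and Section 5 contains the main proofs. Four lemmas are deferred to the supplement.

## 2 Definition of the estimate

We follow KK, but leave the numbers $K_n$, $h=h_n$ and $J_n$ free. Fix $N\in\mathbb N$, $d_{key}\ge4$, $\tau\in\{l+1,\dots,l+d+1\}$, $c_1\ge1$ and $c_2,c_3>0$. Put $I=\lceil\log n\rceil$ and $\beta_n=c_1\log n$. We always take $n$ so large that $I\ge d+l+4$.

### 2.1 Topology of the Transformer networks

Token $j$ is encoded as $z_j=(x_j,1,e_j,0,\dots,0)\in\mathbb R^{hI}$, where $e_j$ is the $j$-th unit vector of $\mathbb R^l$. We divide this vector into $h$ blocks of length $I$.

There are $N$ layers, each with $h$ heads. Every head has its own matrices $W_{query},W_{key}\in\mathbb R^{d_{key}\times hI}$ and $W_{value}\in\mathbb R^{I\times hI}$. It adds

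$$W_{value}z_{\hat\jmath}\cdot\max_j\langle W_{query}z_i,W_{key}z_j\rangle$$

to its block of $z_i$, where $\hat\jmath$ is the first maximizing index. If $y_i$ is the result, the layer returns

$$y_i+W_2\,\sigma(W_1y_i+b_1)+b_2,$$

using $2h+2$ hidden neurons. Finally, with $z$ denoting coordinate $d+l+2$ of the first token, the output is $f_\vartheta(x)=\sum_{j=1}^{J_n}v_j\sigma(v_j'z+v_j'')$. The vector $\vartheta$ collects all weights. The whole model is

$$f_{w,\theta}=\sum_{k=1}^{K_n}w_k\,T_{\beta_n}f_{\vartheta_k},\qquad\theta=(\vartheta_1,\dots,\vartheta_{K_n}).$$

### 2.2 Initialization of the weights

We start with $w^{(0)}=0$. All inner weights are drawn independently and uniformly from $[-n^{c_2},n^{c_2}]$, independently of the data.

Every row of an attention matrix or of $W_1$, and every column of $W_2$, then keeps an independent, uniformly chosen set of $\tau$ entries. The other entries are deleted. We also delete the query and key matrices of the first head, the first $d+l+1$ columns of $W_2$, and the entries beyond column $d+l+1$ in the last two rows of each query and key matrix. The surviving positions form the *pattern* of a network.

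### 2.3 Learning of the weights

Let $F_n(f)=\frac1n\sum_i\varphi(Y_if(X_i))$. We apply $t_n=nK_n$ gradient steps of size $1/t_n$ to $F_n(f_{w,\theta})$. After each step, $w$ is projected onto $\{w\ge0:\sum_kw_k\le1\}$. Likewise, $\theta$ is projected onto the set of weights that respect the patterns and satisfy $\|\theta-\theta^{(0)}\|\le c_3$. Any convention may be used where derivatives in $\theta$ do not exist. The estimate $f_n$ is the iterate with the smallest value of $F_n$.

## 3 Main results

**Theorem 1.** Let $m\in\mathcal H(\kappa,\mathcal P)$, let $N$ and $c_2$ be sufficiently large, and assume

$$2\le J_n\le\frac{\log K_n}{(\log n)^2},\qquad\log K_n\le h\le n.$$

Then (1) holds for all large $n$

**a)** with $\alpha=2/\gamma$, if $m(X)$ is bounded away from 0 and 1;

**b)** with $\alpha=1/r$, without further assumptions.

The converse covers two kinds of random classes $\mathcal G_n$. In both, the sequences $K_n$ and $\beta_n\ge1$ are arbitrary.

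- **(G)** $\mathcal G_n$ consists of $K_n$ random functions bounded by $\beta_n$, with any joint distribution fixed in advance. We put $s_n=\log(nK_n)$.
- **(T)** $\mathcal G_n$ consists of all $T_{\beta_n}f_\vartheta$ that have one of the $K_n$ patterns drawn in Section 2.2 and arbitrary real weights. Here $N$ is fixed, while $h$ and $J_n$ are arbitrary. We put $s_n=\log(nK_n)+J_n$.

In case (T), we have $f_n\in\operatorname{aco}(\mathcal G_n)$.

**Theorem 2.** Let $X$ be uniform on $[0,1]^D$, where $D\ge\max_{(p,K)\in\mathcal P}K$. Let $\kappa\ge1$ and $\delta>0$, and assume (G) or (T). In each case below there is an $m\in\mathcal H(\kappa,\mathcal P)$, independent of $n$, with the following property. For all large $n$, with probability at least $1-2/n$, every $f\in\operatorname{aco}(\mathcal G_n)$ satisfies the stated bound.

**a)** Suppose that $\mathcal P$ contains a pair with $K\ge2$, and that $\kappa$ and $D$ are large enough in terms of $\mathcal P$ and $\delta$. Then $\frac14\le m\le\frac34$ and
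$$\mathcal E(f)\ge(\beta_n^\delta s_n)^{-2p_0/r-\delta}.$$

**b)** Suppose that $r>2$. Then $\frac14\le m\le\frac34$ and
$$\mathcal E(f)\ge(\beta_n^2s_n)^{-2/(r-2)-\delta}.$$

**c)** With no further assumption, $0\le m\le\frac12$ and
$$\mathcal E(f)\ge(\beta_n^2s_n)^{-1/r-\delta}.$$

**Remark 1.** The two theorems match. Take $J_n=2$ and $K_n=\lfloor\exp(n^a)\rfloor$ with $0<a\le1/(2\alpha+1)$. Theorem 1 gives the rate $n^{-a\alpha}$ up to logarithms, and Theorem 2 shows that this exponent cannot be improved for all levels and dimensions.

The required $N$ and $c_2$ depend on $m$ only through $\kappa$, $\mathcal P$, the smoothness constants and, in part a), the distance of $m$ from $\{0,1\}$. For the functions in Theorem 2, these quantities are controlled independently of $\mathcal G_n$.

**Remark 2.** Suppose $m$ is a single $p$-smooth function of $K<2p$ variables, bounded away from 0 and 1. By Bernstein's theorem, polynomially many bounded trigonometric features then give a polynomial rate. Theorem 2 a) shows that composition destroys this property: polynomially many features give at best a logarithmic rate. For example, for $\mathcal P=\{(2,2)\}$ the exact law is $(\log K_n)^{-4}$.

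**Remark 3.** In Theorem 1 a), choose $\log K_n\approx n^{\gamma/(4+\gamma)}$. The value $h=\lceil n^{r/(2+r)}\rceil$ of KK is then admissible, and the expected excess misclassification probability is at most

$$(\log n)^c\,n^{-1/(4+\gamma)}.$$

Since $\gamma\le r$, this improves the rate of KK for every $\mathcal P$. If $\gamma=r-2$, it is the minimax rate $n^{-1/(2+r)}$ (Yang (1999)) up to logarithms.

For general $m$, the same rate results from first flipping each label with probability $1/4$. This replaces $m$ by $1/4+m/2$ and halves the excess misclassification probability of every classifier.

**Remark 4.** For $r>1$, the proof of KK passes through the bound $(\log n)^6n^{-1/(2+r)}$ on the excess logistic risk, with $J_n$ of order $n^{1/3}$. By Theorem 2 c), this bound requires $\log K_n\ge n^{r/(2+r)-o(1)}$. For $r>2$, their growth condition on $K_n$ must therefore be strengthened for that bound to hold. Their count of $O(\sqrt n)$ weights per network does not apply in this range.

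**Remark 5.** Theorem 2 concerns the logistic risk. We claim no lower bound for the misclassification probability, which is unchanged when $f$ is rescaled. Nor do we claim that the second term in (1) is sharp.

## 4 A general result

A *circuit* is a finite acyclic graph whose sources are input coordinates. Every other node computes an affine function of its predecessors, the ReLU of one predecessor, or the product of two. The size of a circuit is its number of nodes and edges.

For an integer $S\ge2$, let $\mathcal C_c(S)$ be the set of functions computed by circuits of depth at most $c$ and size at most $cS$, with coefficients bounded by $S^c$. Put

$$\mathcal B_c(S)=\operatorname{conv}\{\phi\in\mathcal C_c(S):\|\phi\|_\infty\le1\}.$$

Expanding convex combinations gives two closure properties, each after an increase of $c$. A product of boundedly many members of $\mathcal B_c(S)$ lies in $\mathcal B_c(S)$. So does $u(\phi_1,\dots,\phi_K)$, if $u\in\mathcal B_c(S)$ and $\phi_1,\dots,\phi_K\in\mathcal C_c(S)$.

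**Theorem 3.** For every $f\in\mathcal H(\kappa,\mathcal P)$ there is a constant $c$ such that the following holds for all $S\ge2$, with $\Lambda=2+\log S$.

**a)** Some $u\in c\,\mathcal B_c(S)$ satisfies $\|f-u\|_\Omega\le\Lambda^cS^{-1/\gamma}$.

**b)** Some $\tilde f\in\mathcal C_c(S)$ satisfies $\|f-\tilde f\|_\Omega\le\Lambda^cS^{-1/r}$.

Part b) is the usual rate for a single network. Part a) is better exactly when $p_0>1$. The idea is to compute all inner functions coarsely by one circuit and to supply the Taylor corrections by averaging.

**Proof.** Put $\eta=S^{-1/r}$. Call $u$ a *piece of amplitude* $a\in(0,\eta]$ if

$$\|u\|_\Omega\le ca\qquad\text{and}\qquad u\in c\,a\,(\eta/a)^{r/2}\,\mathcal B_c(S).$$

We prove by induction on $\kappa$ that there are $\tilde f\in\mathcal C_c(S)$ and a sum $U$ of at most $\Lambda^c$ pieces with

$$\|f-\tilde f-U\|_\Omega\le\Lambda^c\eta^{p_0}.\tag{2}$$

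For $\kappa=0$, take $\tilde f=f$ and $U=0$. Now let $f=g(f_1,\dots,f_K)$, where $g$ is $p$-smooth and $p=q+s$. Collect the functions given by (2) for $f_1,\dots,f_K$ in vectors $\tilde{\mathbf f}$ and $\mathbf U$. Then $\|\mathbf U\|_\Omega\le\Lambda^c\eta$. Consequently $\tilde{\mathbf f}(\Omega)$ lies in a cube $Q$ that does not depend on $S$.

The *first step* is a Taylor expansion at each scale. Since $g$ is Lipschitz, $f$ differs from $g(\tilde{\mathbf f}+\mathbf U)$ by at most $\Lambda^c\eta^{p_0}$. By Lemma 2 we can write $g=\sum_{\lambda=1,2,4,\dots}g_\lambda$, where

$$\|\partial^{\mathbf j}g_\lambda\|_\infty\le c\lambda^{|\mathbf j|-p}\qquad(|\mathbf j|\le q+K).$$

Dropping the terms with $\lambda>1/\eta$ costs at most $c\eta^p$. Expand each of the remaining $O(\Lambda)$ terms to order $q$ around $\tilde{\mathbf f}$. Because $\lambda\eta\le1$ and $q+1\ge p$, each remainder is at most $c\lambda^{q+1-p}(\Lambda^c\eta)^{q+1}\le\Lambda^{c'}\eta^p$. Hence, up to an error $\Lambda^c\eta^{p_0}$, the function $f$ equals

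$$\sum_{\lambda\le1/\eta}\ \sum_{|\mathbf j|\le q}\frac1{\mathbf j!}\,\partial^{\mathbf j}g_\lambda(\tilde{\mathbf f})\,\mathbf U^{\mathbf j}.\tag{3}$$

The terms with $\mathbf j=0$ and $\lambda^p<1/\eta$ define $\tilde f$. By Lemma 2, computing them on $\Omega$ from $\tilde{\mathbf f}$ takes size at most $c\sum\lambda^K\le c\eta^{-K/p}\le cS$. Thus $\tilde f\in\mathcal C_c(S)$.

The *second step* turns the rest of (3) into pieces. Multiplying out gives at most $\Lambda^c$ terms. Up to the factor $1/\mathbf j!$, each has the form

$$\partial^{\mathbf j}g_\lambda(\tilde{\mathbf f})\,u_1\cdots u_k,$$

where $k=|\mathbf j|$ and $u_i$ is a piece of amplitude $a_i$. Moreover, $k\ge1$ or $\lambda^{-p}\le\eta$.

Apply Lemma 3 to a constant multiple of $\lambda^{p-k}\partial^{\mathbf j}g_\lambda$, and note that $\lambda^K/S\le(\lambda^p\eta)^r$. We obtain

$$G\in c\lambda^{k-p}\max\{1,\lambda^p\eta\}^{r/2}\,\mathcal B_c(S),\qquad\|G-\partial^{\mathbf j}g_\lambda\|_Q\le c\lambda^{k-p}\eta^p.$$

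Replace the term by $u=G(\tilde{\mathbf f})u_1\cdots u_k$, at a cost of at most $c\eta^p$. Set

$$a=\lambda^{k-p}a_1\cdots a_k,\qquad\rho=\max\{1,\lambda^p\eta\}\prod_{i=1}^k\frac\eta{a_i}\ \ge1.$$

Then $\|u\|_\Omega\le ca$, and the closure properties give $u\in ca\rho^{r/2}\mathcal B_c(S)$. The key inequality is

$$a\rho=\max\{\lambda^{-p},\eta\}\,(\lambda\eta)^k\le\eta.$$

If $\lambda^{-p}\le\eta$, it follows from $\lambda\eta\le1$. Otherwise $k\ge1$, and the left side is at most $\lambda^{1-p}\eta\le\eta$. Therefore $a\le\eta$ and $\rho\le\eta/a$, so $u$ is a piece of amplitude $a$. This proves (2).

The *third step* deduces the theorem. Part b) follows from (2), since $\|U\|_\Omega\le\Lambda^c\eta$.

For a), note that $\tilde f$ is bounded on $\Omega$ by a constant. After a truncation that does not change it on $\Omega$, it belongs to $c\mathcal B_c(S)$. Let $M\le\Lambda^c$ be the number of pieces. A piece of amplitude $a$ lies in $cS^{-1/2}a^{1-r/2}\mathcal B_c(S)$.

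If $r\le2$, this gives $U\in cMS^{-1/2}\mathcal B_c(S)$, and $MS^{-1/2}$ is bounded. If $r>2$, discard the pieces with $a<(M^2/S)^{1/(r-2)}$, which costs at most $\Lambda^cS^{-1/(r-2)}$. Every remaining piece lies in $(c/M)\mathcal B_c(S)$, so their sum lies in $c\mathcal B_c(S)$. In both cases, (2) gives a total error of at most $\Lambda^cS^{-1/\gamma}$. ∎

## 5 Proofs of Theorems 1 and 2

For $0<u<1$, $z\in\mathbb R$ and $t=|z-\operatorname{logit}u|$ we have

$$u(1-u)\Psi(t)\le\mathrm{KL}(u,\operatorname{logit}^{-1}z)\le t^2/8,\qquad\Psi(t)=e^{-t}-1+t.\tag{4}$$

Indeed, the middle expression and its derivative in $z$ vanish at $t=0$. Its second derivative is $\varphi''(z)$, which lies between $u(1-u)e^{-t}$ and $1/4$. The function $\Psi$ is convex and increasing on $[0,\infty)$, and $\Psi(t)\ge t^2/3$ on $[0,1]$.

### 5.1 Proof of Theorem 1

Put $S=\lfloor\log K_n/(\log n)^2\rfloor$, so that $2\le J_n\le S\le h/(\log n)^2$.

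In the *first step* we find a constant $c_0$ and a random function $\phi\in\mathcal C_{c_0}(S)$ with $|\phi|\le\beta_n$, whose mean $\bar f$ satisfies

$$\mathcal E(\bar f)\le(\log n)^cS^{-\alpha}+c/n.\tag{5}$$

In case a), replace logit outside the range of $m(X)$ by a smooth function of compact support. This shows that $\operatorname{logit}m$ agrees almost surely with a member of $\mathcal H(\kappa+1,\mathcal P)$. Now (5) follows from Theorem 3 a) and (4).

In case b), Theorem 3 b) gives $\tilde m\in\mathcal C_c(S)$ within $\epsilon=\max\{\Lambda^cS^{-1/r},1/n\}$ of $m$. If $\epsilon\ge1/4$, take $\phi=0$. Otherwise let $b=\operatorname{logit}(1-\epsilon)\le\beta_n$, let $Z$ be uniform on $[-b,b]$, and set

$$\phi=b\,T_1\big((\tilde m-\operatorname{logit}^{-1}Z)/\epsilon\big).$$

Write $[u]$ for the point of $[\epsilon,1-\epsilon]$ nearest to $u$. Then $\mathbf E\,b\operatorname{sgn}(u-\operatorname{logit}^{-1}Z)=\operatorname{logit}[u]$. Also $\operatorname{sgn}(t-\epsilon)\le T_1(t/\epsilon)\le\operatorname{sgn}(t+\epsilon)$. Hence $v=\operatorname{logit}^{-1}\bar f$ lies between $[\tilde m-\epsilon]$ and $[\tilde m+\epsilon]$. It follows that $|v-m|\le3\epsilon$ and

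$$\mathrm{KL}(m,v)\le\frac{(m-v)^2}{v(1-v)}\le12\epsilon,$$

which proves (5).

In the *second step* we locate a sample of $\phi$ among the initial networks. Let $c_4$ be the constant of Lemma 4, and put $M=\lceil n^{2c_4+2}\rceil$. The average of $M$ independent copies of $\phi$ has expected squared $L_2(\mathbf P_X)$ distance at most $\beta_n^2/M$ from $\bar f$. Since $\varphi$ is 1-Lipschitz, we can fix realizations $\phi_1,\dots,\phi_M$ whose average $f^\circ$ satisfies

$$\mathcal E(f^\circ)\le\mathcal E(\bar f)+\beta_n/n.\tag{6}$$

Form $M$ disjoint groups of $\lfloor K_n/M\rfloor$ networks. By Lemma 4, each network in group $i$ is good for $\phi_i$ with probability at least $e^{-c_4S\log n}\ge K_n^{-1/4}$. Moreover $M\le K_n^{1/4}$ for large $n$, because $\log K_n\ge2(\log n)^2$. So, outside an event of probability at most $M\exp(-\sqrt{K_n}/2)\le1/n$, every group $i$ contains a network $k_i$ that is good for $\phi_i$.

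We now fix an initialization for which this holds and for which the conclusion of Lemma 1 holds. The other initializations contribute at most $2(\beta_n+1)/n$ to $\mathbf E\mathcal E(f_n)$.

The *third step* bounds the optimization error, as in Lemma 1 of KK. Let $w^*$ put weight $1/M$ on each $k_i$. Lemma 4 and the Cauchy–Schwarz inequality give, for every $t$,

$$\|f_{w^*,\theta^{(t)}}-f^\circ\|_\Omega\le\frac1n+\frac{n^{c_4}}M\sum_{i=1}^M\|\vartheta^{(t)}_{k_i}-\vartheta^{(0)}_{k_i}\|\le\frac{1+c_3}n.$$

The loss is convex in $w$, and its gradient in $w$ has squared norm at most $K_n\beta_n^2$. Since projection does not increase the distance to $w^*$,

$$F_n(f_{w^{(t)},\theta^{(t)}})-F_n(f_{w^*,\theta^{(t)}})\le\frac{t_n}2\big(\|w^{(t)}-w^*\|^2-\|w^{(t+1)}-w^*\|^2\big)+\frac{K_n\beta_n^2}{2t_n}.$$

Averaging over $t<t_n$ and using $\|w^*\|^2=1/M$, we get

$$F_n(f_n)\le F_n(f^\circ)+c\beta_n^2/n.\tag{7}$$

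The *fourth step* bounds the generalization error. Let $\mathcal G_n$ be as in (T), so that $s_n\le3\log K_n$. Let $\epsilon_1,\dots,\epsilon_n$ be independent random signs. Symmetrization and contraction give

$$\mathbf E\sup_{f\in\operatorname{aco}(\mathcal G_n)}\big(\mathbf E\varphi(Yf(X))-F_n(f)\big)\le2\,\mathbf E\sup_{g\in\mathcal G_n}\Big|\frac1n\sum_{i=1}^n\epsilon_ig(X_i)\Big|.$$

Apply Lemma 1 to the empirical measure with $\xi=1/n$, followed by the maximal inequality for finitely many sub-Gaussian variables. This bounds the right side by $(\log n)^c\sqrt{\log K_n/n}$. Since $f^\circ$ does not depend on the data, (5), (6) and (7) now yield (1). ∎

### 5.2 Proof of Theorem 2

Choose $(p,K)\in\mathcal P$ with $K/p=r$. Put $L=1$ in cases b) and c). In case a), fix an integer $L\ge2/\delta$ so large that

$$0<\frac{2pp_0}{K-2pp_0/L}<\frac{2p_0}r+\delta.\tag{8}$$

In the *first step* we construct a random $m$ that is difficult at all scales at once. Let $\chi:\mathbb R\to[0,1]$ be infinitely differentiable, supported in $(0,1)$ and equal to 1 on $[\frac14,\frac34]$. For a cube $C$, let $\chi_C$ be the tensor product of $\chi$ rescaled to $C$. It equals 1 on the *core* of $C$, the concentric cube of half the side length.

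For $i\ge i_0$, with $i_0$ large, put $\Delta_i=[\frac1{i+1},\frac1i]$. Let $\mathcal Q_i$ be the set of dyadic cubes of side $2^{-i}$ in $\Delta_i\times[0,1]^{K-1}$. Its cardinality satisfies $M_i\ge2^{iK}/(ci^2)$. Take independent uniform signs $\omega_{j,C}$, for $j\le L$ and $C\in\bigcup_i\mathcal Q_i$, independently of $\mathcal G_n$.

Write $y_1,\dots,y_L$ for disjoint groups of $K$ coordinates of $x$. In case a), let $y_0$ be one further coordinate, and set

$$u_j=\sum_i2^{-ip}\sum_{C\in\mathcal Q_i}\frac{1-\omega_{j,C}}2\chi_C,\qquad g(t)=\frac12+\frac14\sum_i2^{-ipp_0}\sum_k(-1)^k\chi(2^{ip}t-k).$$

The last sum runs over the integers $k$ with $2^{-ip}[k,k+1]\subset\Delta_i$. In the three cases, define

$$\begin{aligned}
\text{a)}\quad m(x)&=g\big(y_0+u_1(y_1)+\dots+u_L(y_L)\big),\\
\text{b)}\quad m(x)&=\tfrac12+\tfrac14\sum_i2^{-ip}\sum_{C\in\mathcal Q_i}\omega_{1,C}\,\chi_C(y_1),\\
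\text{c)}\quad m(x)&=\tfrac18\sum_i2^{-ip}\sum_{C\in\mathcal Q_i}(2+\omega_{1,C})\,\chi_C(y_1).
\end{aligned}$$

A sum of disjoint bumps of widths $b\le1$ and heights $O(b^p)$ is $p$-smooth, with constants independent of the signs. Hence the $u_j$ and the functions in b) and c) are $p$-smooth, and $g$ is $p_0$-smooth.

On bounded sets, the identity and the sum of two variables agree with smooth functions of compact support. The sum in a) can therefore be formed along a binary tree, and levels can be added at will. Thus $m\in\mathcal H(\kappa,\mathcal P)$. In case a), it suffices for this that $\kappa\ge2+\lceil\log_2(L+1)\rceil$ and $D\ge LK+1$.

In the *second step* we find test functions that correlate with $\operatorname{logit}m$. Let $E_i$ be the set of $x\in[0,1]^D$ for which each $y_j$, $j\ge1$, lies in the core of some $C_j\in\mathcal Q_i$. In case a), we also require $2^{ip}y_0\in[k+\frac14,k+\frac34]$ for some even $k$ with $2^{-ip}[k,k+L+1]\subset\Delta_i$. The volume of $E_i$ is at least $i^{-c}$.

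Let $P_i$ be the uniform distribution on $E_i$, and put $\psi_i=\omega_{1,C_1}\cdots\omega_{L,C_L}$ on $E_i$. The following table gives $m$ on $E_i$ and defines the numbers $\xi_i$, $e_1$ and $e_2$.

| case | $m$ on $E_i$ | $\xi_i$ | $e_1$ | $e_2$ |
|---|---|---|---|---|
| a) | $\frac12+\xi_i\psi_i$ | $2^{-ipp_0}/4$ | $K-2pp_0/L$ | $2pp_0$ |
| b) | $\frac12+\xi_i\psi_i$ | $2^{-ip}/4$ | $K-2p$ | $2p$ |
| c) | $2^{-ip}(2+\psi_i)/8$ | $1/8$ | $K$ | $p$ |

The first row holds because each negative sign moves the argument of $g$ to the next bump. In all cases $e_1>0$. We claim that almost surely, for all large $i$,

$$\int\psi_i\operatorname{logit}m\,dP_i\ge4\xi_i.\tag{9}$$

In a) and b), this follows from $\operatorname{logit}(\frac12+\xi)\ge4\xi$ and symmetry. In c), we have $\operatorname{logit}m=b_i'+b_i\psi_i$ on $E_i$, with $b_i\ge\frac12\log3>\frac12$ and $|b_i'|\le ci$. Since $\mathbf E(\int\psi_i\,dP_i)^2=1/M_i$ and $\sum_ii^2/M_i<\infty$, the term $b_i'\int\psi_i\,dP_i$ tends to zero almost surely. This proves (9).

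In the *third step* we show that $\operatorname{aco}(\mathcal G_n)$ misses this correlation. Fix a function $\phi$ with $|\phi|\le\beta_n$. Then $Z=\int\phi\,\psi_i\,dP_i$ is a sum of $M_i^L$ distinct monomials of degree $L$ in the signs, with coefficients bounded by $\beta_nM_i^{-L}$. Thus $\|Z\|_2\le\beta_nM_i^{-L/2}$.

Bonami's inequality states that $\|Z\|_t\le(t-1)^{L/2}\|Z\|_2$ for $t\ge2$ and every polynomial $Z$ of degree $L$ in independent uniform signs (O'Donnell (2014), Theorem 9.21). By Markov's inequality,

$$\mathbf P\{|Z|>e\beta_n(t/M_i)^{L/2}\}\le e^{-t}.\tag{10}$$

Condition on a class $\mathcal G_n$ that satisfies the covering bound (12) of Lemma 1. This bound always holds under (G), and it holds with probability at least $1-1/n$ under (T). Apply (10) to a $\xi_i$-net in $L_1(P_i)$, with

$$t=cs_n\log s_n\,\log(e\beta_n/\xi_i)+3\log n.$$

Provided that $t\,(e\beta_n/\xi_i)^{2/L}\le M_i$, we obtain with probability at least $1-n^{-3}$ that

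$$\sup_{f\in\operatorname{aco}(\mathcal G_n)}\Big|\int f\psi_i\,dP_i\Big|\le2\xi_i.\tag{11}$$

Put $B_n=\beta_n^{2/L}s_n$, which tends to infinity. The proviso holds if $2^{ie_1}\ge ci^3B_n(\log B_n)^2$. Let $i=i(n)\ge i_0$ be the least index satisfying this. Then $2^{i(n)}=B_n^{1/e_1+o(1)}$.

In the *fourth step* we fix the signs. Given $\omega$, let $q_n(\omega)$ be the probability that (12) holds while (11) fails for $i=i(n)$. Then $\mathbf E\sum_nnq_n<\infty$. We can therefore fix an $\omega$ such that $q_n\le1/n$ for large $n$ and (9) holds for large $i$.

For this $\omega$ and large $n$, (11) holds with probability at least $1-2/n$. Together with (9), it gives $\int|f-\operatorname{logit}m|\,dP_i\ge2\xi_i$ for all $f\in\operatorname{aco}(\mathcal G_n)$. By (4) and Jensen's inequality,

$$\mathcal E(f)\ge\operatorname{vol}(E_i)\cdot\min_{E_i}m(1-m)\cdot\Psi(2\xi_i)\ge i^{-c}2^{-ie_2}=B_n^{-e_2/e_1-o(1)}.$$

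The ratio $e_2/e_1$ equals $2/(r-2)$ in case b) and $1/r$ in case c). In case a), the assertion follows from (8) and $2/L\le\delta$. ∎

## A Supplementary material

### A.1 Generalization error

The first lemma shows that, after pruning, the effective size of the networks is governed by $\log K_n$ and not by their width.

**Lemma 1.** In case (T), with probability at least $1-1/n$,

$$\log\mathcal N(\xi,\mathcal G_n,P)\le c\,s_n\log s_n\,\log(e\beta_n/\xi)\tag{12}$$

for all probability measures $P$ and all $0<\xi\le\beta_n$. The constant does not depend on $h$.

**Proof.** We first trace the output of one network backwards. The deterministic deletions only reduce the sets below, so we ignore them.

Start with $U_N=\{d+l+2\}$. Given a set $U_\nu$ of coordinates, let $H_\nu$ be the set of hidden neurons of layer $\nu$ whose column of $W_2$ keeps an entry in $U_\nu$. Add to $U_\nu$ the coordinates read by these neurons. For each coordinate in the resulting set, add those read by its value row and by the query and key rows of its head. Call the result $U_{\nu-1}$. For all tokens, the coordinates $U_\nu$ after layer $\nu$ are determined by the coordinates $U_{\nu-1}$ before it.

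Put $Z_\nu=\sum_{\mu\ge\nu}|U_\mu|+\sum_{\mu>\nu}|H_\mu|$. Then $Z_N=1$ and $Z_{\nu-1}\le c(Z_\nu+|H_\nu|)$. Given the patterns of the layers after $\nu$, the variable $|H_\nu|$ is binomial with mean at most

$$(2h+2)\,\frac{\tau|U_\nu|}{hI}\le\tau Z_\nu.$$

Therefore $\mathbf Ee^{tZ_{\nu-1}}\le\mathbf E\exp((ct+\tau e^{ct})Z_\nu)$ for all $t>0$. Applying this $N$ times gives $\mathbf Ee^{Z_0}\le c$. So, with probability at least $1-1/n$, all $K_n$ networks satisfy $Z_0\le\log(cnK_n)$.

Next we bound the pseudo-dimension for such a pattern, using the layerwise method of Bartlett et al. (2019); compare Lemma 6 of KK. The output involves at most $W=\lceil cs_n\rceil$ weights. For a given input, comparing the output with a threshold takes $2N+2$ rounds of at most $W$ sign tests each. The tests concern differences of attention scores, arguments of ReLUs and the final comparison. Once the earlier outcomes are fixed, each tested quantity is a polynomial in the weights, of degree at most a constant $d_0$.

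By Warren's theorem, $k\ge W$ polynomials of degree at most $d_0$ in $W$ variables have at most $(8ed_0k/W)^W$ sign vectors in $\{-1,0,1\}^k$ (Goldberg and Jerrum (1995)). If $V$ points are shattered, it follows that $2^V\le(8ed_0V)^{(2N+2)W}$. Hence $V\le cW\log W$. Truncation does not increase the pseudo-dimension.

By Haussler (1995), a $[-\beta,\beta]$-valued class of pseudo-dimension $V$ has $L_1(P)$ covering number at most $e(V+1)(4e\beta/\xi)^V$. Summing over the $K_n$ patterns gives (12). ∎

### A.2 Approximation error

**Lemma 2.** Let $g:\mathbb R^K\to\mathbb R$ be $p$-smooth, let $R\in\mathbb N$, and let $Q$ be a cube. Then $g=\sum_{\lambda=1,2,4,\dots}g_\lambda$, where $g_\lambda\in C^R$ and $\|\partial^{\mathbf j}g_\lambda\|_\infty\le c\lambda^{|\mathbf j|-p}$ for $|\mathbf j|\le R$. On $Q$, each $g_\lambda$ is computed by a circuit of depth $c$ and size $c\lambda^K$, with coefficients bounded by $c\lambda^c$.

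**Proof.** Let $\psi$ be a tensor product cardinal B-spline of class $C^R$. It has compact support, its integer translates sum to 1, and it is computed by a fixed circuit. Let $P_z$ be the Taylor polynomial of $g$ of degree $q$ at $z$, and put

$$G_\lambda(y)=\sum_{k\in\mathbb Z^K}\psi(\lambda y-k)P_{k/\lambda}(y).$$

Fix $y_0$. If $\|z-y_0\|\le c/\lambda$, Taylor's theorem gives $|\partial^{\mathbf j}(P_z-P_{y_0})(y_0)|\le c\lambda^{|\mathbf j|-p}$; the left side vanishes for $|\mathbf j|>q$. By Leibniz' rule and the partition of unity, the same bound holds for $\partial^{\mathbf j}(G_\lambda-P_{y_0})(y_0)$. In particular, $G_\lambda\to g$ uniformly.

Take $g_1=G_1$ and $g_\lambda=G_\lambda-G_{\lambda/2}$ for $\lambda\ge2$. The derivative bounds follow. Only $c\lambda^K$ indices $k$ contribute on $Q$, which gives the circuit. ∎

**Lemma 3.** Fix $b\ge1$ and a cube $Q\subset\mathbb R^K$. Let $1\le\lambda\le S^b$, and let $u\in C^K(\mathbb R^K)$ satisfy $\|\partial^{\mathbf j}u\|_\infty\le\lambda^{|\mathbf j|}$ for $|\mathbf j|\le K$. Then there is a function

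$$G\in c\max\{1,\lambda^K/S\}^{1/2}\,\mathcal B_c(S)\qquad\text{with}\qquad\|u-G\|_Q\le cS^{-b}.$$

**Proof.** Put $\mu=\min\{\lambda,S^{1/K}\}$ and $t=\lambda/\mu$, so that $t^K=\max\{1,\lambda^K/S\}$. Define

$$\psi(z)=\prod_i\sigma(1-|z^{(i)}|),\qquad\zeta(z)=\prod_i\min\{1,\sigma(2-|z^{(i)}|)\}.$$

For $k\in\mathbb Z^K$, write $\psi_k(y)=\psi(\mu y-k)$ and $\zeta_k(y)=\zeta(\mu y-k)$. We keep only the at most $cS$ indices for which $\psi_k$ is not identically zero on $Q$. Then $\sum_k\psi_k=1$ on $Q$.

The *first step* is a local Fourier expansion. Let $\chi$ be a smooth function that is supported in $(-2,2)^K$ and equals 1 on $[-1,1]^K$. Expand $\chi(z)u((z+k)/\mu)$ in a Fourier series of period 4, with coefficients $a_\omega$. For $j\le K$, the derivatives of order $j$ of this function are bounded by $ct^j$. Parseval's identity therefore gives $\sum_\omega(1+\|\omega\|/t)^{2K}|a_\omega|^2\le c$. By the Cauchy–Schwarz inequality,

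$$\sum_\omega|a_\omega|\le B:=ct^{K/2},\qquad\sum_{\|\omega\|>T}|a_\omega|\le ct^KT^{-K/2}.$$

Take $T$ to be a large power of $S$. Select a frequency $\|\omega\|\le T$ with probability $|a_\omega|/B$, together with its phase. This yields a random affine function $\ell_k$, with finitely many possible values and coefficients bounded by $S^c$, such that

$$|u-B\,\mathbf E\cos(\pi\ell_k)|\le S^{-b}\qquad\text{on }\{\psi_k>0\}.$$

Any unused probability is assigned to $\ell_k=1/2$.

The *second step* combines the cells. Divide the indices into $4^K$ classes $\Gamma$ according to their residues modulo 4. Within a class, the sets $\{\zeta_k>0\}$ are disjoint, and $\zeta_k=1$ wherever $\psi_k>0$. Hence

$$\sum_{k\in\Gamma}\psi_k\cos(\pi\ell_k)=\Big(\sum_{k\in\Gamma}\psi_k\Big)\cos\Big(\pi\sum_{k\in\Gamma}\zeta_k\ell_k\Big).\tag{13}$$

Both sums on the right belong to $\mathcal C_c(S)$. The first takes values in $[0,1]$. The second is bounded by $S^j$ for a constant integer $j$.

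The *third step* replaces the single cosine in (13) by a circuit. Let $\operatorname{tri}(z)=\operatorname{dist}(z,2\mathbb Z)$. Then $\cos(\pi z)=\cos(\pi\operatorname{tri}z)$ and $\operatorname{tri}(Sz)=\operatorname{tri}(S\operatorname{tri}z)$. On $[-1,1]$, the map $z\mapsto\operatorname{tri}(Sz)$ has $2S$ linear pieces. Applying it $j$ times to $z/S^j$ computes $\operatorname{tri}z$ for $|z|\le S^j$.

Lemma 2, with arbitrarily large $p$, approximates $\cos(\pi\,\cdot)$ on $[0,1]$ to within $cS^{-p}$ by a member of $\mathcal C_c(S)$. Truncate this approximation at $\pm1$, and choose $p$ so that $BS^{-p}\le cS^{-b}$. Then (13) becomes a random member $\phi_\Gamma$ of $\mathcal C_c(S)$ bounded by 1, and $G=B\sum_\Gamma\mathbf E\phi_\Gamma$ has the required properties. ∎

**Lemma 4.** Given $c_0$, let $N$ and $c_2$ be sufficiently large. There is a constant $c_4$ such that the following holds for large $n$, for $2\le J_n\le S\le h/(\log n)^2$ and for every $\phi\in\mathcal C_{c_0}(S)$. With probability at least $e^{-c_4S\log n}$, an initialized network $\vartheta^{(0)}$ is *good for* $\phi$, in the sense that

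$$\|f_\vartheta-\phi\|_\Omega\le\frac1n+n^{c_4}\|\vartheta-\vartheta^{(0)}\|$$

for all $\vartheta$ with the same pattern and $\|\vartheta-\vartheta^{(0)}\|\le c_3$.

**Proof.** In the *first step* we construct ideal weights that compute $\phi$ on $\Omega$. As in Gurevych, Kohler and Şahin (2022) and KK, attention performs the multiplications.

Assign to each node of the circuit its own head, other than the first, and one coordinate in the block of that head. This coordinate will hold the value of the node in every token. When the head is used, the value row for this coordinate reads the constant coordinate $d+1$ with weight 1. The head then writes its maximal score into the coordinate.

In layer 1, the head for the input $x_j^{(i)}$ uses the scores

$$x_{j'}^{(i)}+2A\cdot1_{\{j'=j\}}-2A,\qquad j'=1,\dots,l,$$

whose maximum is $x_j^{(i)}$. This takes three query rows and three key rows, each reading one of the first $d+l+1$ coordinates.

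Nodes of depth $\nu$ are computed in layer $\nu+1$:

- For a product, the first query row reads one factor and the first key row reads the other.
- A ReLU takes one hidden neuron.
- An affine node takes one entry of $b_2$ and two hidden neurons per incoming edge, using $z=\sigma(z)-\sigma(-z)$.

One more layer copies the result to coordinate $d+l+2$, and two output neurons return it. All other weights are zero.

The hidden neurons used can be taken from a set $H$ of at most $cS$ indices greater than $d+l+1$. Every row or column that is subject to pruning has at most one nonzero entry, and none of these entries is deleted deterministically. All ideal weights are bounded by $\max\{S^{c_0},2A\}$.

In the *second step* we isolate this computation by the pruning. Let $U$ consist of the first $d+l+2$ coordinates and the coordinates assigned to nodes, so that $\tau<|U|\le cS$. Call the following rows and columns *active*: the value rows of the assigned coordinates, the query and key rows of their heads, and the rows of $W_1$ and columns of $W_2$ indexed by $H$. Consider the event that, in every layer,

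- each active row or column selects a prescribed $\tau$-subset of $U$ that contains its ideal nonzero position, if it has one;
- no column of $W_2$ outside $H$ selects a coordinate in $U$.

This event has probability at least

$$(hI)^{-cS}\Big(1-\frac{\tau|U|}{hI}\Big)^{N(2h+2)}\ge e^{-cS\log n}.$$

The first head always returns zero. So on this event the coordinates in $U$ evolve independently of all other coordinates. The output depends only on the active rows and columns, the biases indexed by $H$ and $U$, and the output layer. These comprise at most $cS$ *relevant* weights.

The *third step* is a perturbation bound. Suppose that the relevant weights differ from the ideal ones by at most $\xi\le c_3+1$. Since $N$ is fixed, all quantities entering the output are bounded by $n^c$. On this range, the sums, products, ReLUs and maxima involved are Lipschitz with constant $n^c$.

The only remaining operation is the selection of $\hat\jmath$. In the ideal network, each relevant value entry is the same for all tokens. A bound on its perturbation that holds for every token therefore holds whichever token is selected. Induction over the layers gives $\|f_\vartheta-\phi\|_\Omega\le n^{c'}\xi$ for a constant $c'$.

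Finally, let $c_2\ge c_0+1$. Each relevant weight is then initialized within $n^{-c'-1}$ of its ideal value with probability $n^{-c'-1-c_2}$, independently of the other weights and of the pattern. All relevant weights are this close with probability at least $e^{-cS\log n}$. On the intersection of the two events, take $\xi=n^{-c'-1}+\|\vartheta-\vartheta^{(0)}\|$ to obtain the assertion. ∎
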